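\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Coherence of projective Riesz energy minimizers]{On the Coherence of Projective Riesz Energy Minimizers in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the coherence of $N$ unit vectors in $\R^d$ or $\C^d$ that minimize the projective Riesz $s$-energy with the least possible coherence. For $s\ge d-1$ we show that the worst ratio over all $N>d$ has the exact order $1+(d^2/s)^{1/4}$. For $0\le s\le d$ it is at least of order $d^{1/4}$ in infinitely many dimensions. By comparison, the worst ratio for the best unit norm tight frames has the exact order $\sqrt{\log d}$.
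\end{abstract}

\maketitle

\section{Introduction}

Let $\Hb=\R$ or $\C$. A finite family of vectors is a \emph{frame} for $\Hb^d$ when it spans $\Hb^d$. We write $\Sc(d,N)$ for the set of lists $X=\{x_i\}_{i=1}^N$ of unit vectors in $\Hb^d$, and regard such a list as a $d\times N$ matrix. It is a \emph{unit norm tight frame} if $XX^*=\frac NdI_d$. By a theorem of Benedetto and Fickus \cite{BF03}, for $N\ge d$ these frames are the minimizers of the frame potential $\sum_{i\ne j}|\langle x_i,x_j\rangle|^2$.

The \emph{coherence} of $X$ and its least possible value are
\[
\xi(X):=\max_{i\ne j}|\langle x_i,x_j\rangle|,\qquad \xi_{d,N}:=\min_{X\in\Sc(d,N)}\xi(X).
\]
Finding $\xi_{d,N}$ is the line-packing problem \cite{W74,CHS96}, and its solutions are called \emph{Grassmannian frames} \cite{SH03}. In computations the maximum is often replaced by a repulsive energy. Chen, Hardin and Saff \cite{CHS20} proposed for this purpose the \emph{projective Riesz $s$-kernel}
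\[
G_s(x,y):=\begin{cases}-\log(1-|\langle x,y\rangle|^2),&s=0,\\ (1-|\langle x,y\rangle|^2)^{-s/2},&s>0,\end{cases}
\]
and the problem
\begin{equation}\label{equ:problem}
\min_{X\in\Sc(d,N)}\ \sum_{i\ne j}G_s(x_i,x_j).
\end{equation}
We call a global minimizer of \eqref{equ:problem} an \emph{optimal configuration}.

For fixed $d$ and $N\to\infty$, they proved that optimal configurations are nearly tight, and that their separation has the best possible order if $s$ exceeds the real dimension of the projective space \cite[Theorems 6.3 and 6.4]{CHS20}. This dimension is $d-1$ for $\Hb=\R$ and $2d-2$ for $\Hb=\C$. Their algorithm for real tight frames of low coherence accordingly uses an exponent $s>d-1$. They also showed that, for fixed $d$ and $N$, optimal configurations cluster at Grassmannian frames as $s\to\infty$ \cite[Theorem 6.1]{CHS20}.

We ask how far these guarantees can be made uniform in $d$ and $N$. The relevant quantity is
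\[
\mathcal R(d,s):=\sup\left\{\frac{\xi(X)}{\xi_{d,N}}:\ N>d,\ X\in\Sc(d,N)\text{ is optimal for }\eqref{equ:problem}\right\}.
\]
Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ are positive and absolute. We obtain three results, each over both fields.

\begin{itemize}
\item For all $d\ge2$ and $s\ge d-1$,
\begin{equation}\label{equ:main}
c\left(1+(d^2/s)^{1/4}\right)\le\mathcal R(d,s)\le C\left(1+(d^2/s)^{1/4}\right).
\end{equation}
Thus the smallest exponents allowed in the separation theorem of \cite{CHS20} lose a factor of order $d^{1/4}$. Within its range, the loss is bounded exactly when $s$ is at least of order $d^2$. See Corollary \ref{cor:lower}(i) and Theorem \ref{thm:upper}.

\item For infinitely many $d$ there is an $N$ such that, for all $0\le s\le d$, every optimal configuration has $\xi(X)\ge c\,d^{1/4}\xi_{d,N}$. This includes the logarithmic energy. See Corollary \ref{cor:lower}(ii).

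\item Requiring exact tightness raises the least coherence by a factor whose worst value over $N>d$ has order $\sqrt{\log d}$. Hence, in the examples of the previous item, some tight frame has smaller coherence than every optimal configuration by a factor $c\,d^{1/4}/\sqrt{\log d}$. See Theorem \ref{thm:tight}.
\end{itemize}

The closest earlier work concerns $N=d+k$ with $k$ small. Bukh and Cox \cite{BC20} showed that $\xi_{d,d+k}$ has order $\sqrt k/d$ when $d$ is large compared with $k$. Glazyrin \cite{G19} extended their method to $p$-frame energies and obtained bounds that are attained in several infinite families. We use two ideas from these papers: studying the kernel of the Gram matrix, and building frames in $\Hb^d$ from repeated vectors in $\Hb^k$. Haas and Casazza \cite{HC17} discuss the difference between Grassmannian frames and the best tight frames, and compute it for five vectors in $\R^3$. We know of no earlier result showing that $\mathcal R(d,s)$ is unbounded.

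Our examples have $N=d+O(\sqrt d)$ with $d$ large, so they are consistent with the fixed-dimensional theorems of \cite{CHS20}. We do not prove a matching upper bound for $s<d-1$.

\section{Background on coherence}\label{sec:pre}

From now on $N>d\ge2$, and we put
\[
k:=N-d,\qquad b:=k/d.
\]
The Welch bound $\xi_{d,N}^2\ge k/(d(N-1))$ of \cite{W74} gives
\begin{equation}\label{equ:welch}
\xi_{d,N}^2\ge\frac{k}{2d^2}\quad(N\le2d),\qquad\qquad \xi_{d,N}^2\ge\frac1{2d}\quad(N\ge2d).
\end{equation}
We need its analogue for fourth powers, for vectors of arbitrary lengths.

\begin{theorem}[Welch, Sidelnikov; see \cite{Wa17}]\label{thm:design}
Every finite family $\{y_i\}$ in $\Hb^k$ satisfies
\[
\sum_{i,j}|\langle y_i,y_j\rangle|^4\ge\gamma_k\Big(\sum_i\|y_i\|^4\Big)^2,
\]
where $\gamma_k=\frac{3}{k(k+2)}$ for $\Hb=\R$ and $\gamma_k=\frac{2}{k(k+1)}$ for $\Hb=\C$.
\end{theorem}

Orthonormal bases of $\Hb^k$ are \emph{mutually unbiased} if $|\langle y,y'\rangle|^2=1/k$ whenever $y$ and $y'$ come from different bases.

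\begin{theorem}[\cite{CCKS97,WF89}]\label{thm:mub}
If $k\ge4$ is a power of $4$, then $\Hb^k$ has $\ell$ mutually unbiased bases, where $\ell=k/2+1$ for $\Hb=\R$ and $\ell=k+1$ for $\Hb=\C$.
\end{theorem}

We reserve the letter $\ell$ for this number. Over either field,
\begin{equation}\label{equ:gamma}
\gamma_kk^2=1+\frac{k-1}{\ell}\le\min\left\{3,\frac{2k}{\ell}\right\}.
\end{equation}

For large $N$ we use a rank bound of Alon.

\begin{theorem}[{\cite[Theorem 9.3]{A03}}]
Let $N^{-1/2}\le t<1/2$. A real $N\times N$ matrix with unit diagonal and off-diagonal entries of modulus at most $t$ has rank at least $c\log N/(t^2\log(1/t))$.
\end{theorem}

The real part of the Gram matrix of a Grassmannian frame has rank at most $2d$. Together with \eqref{equ:welch}, this gives
\begin{equation}\label{equ:alon}
\log N\le C\,\xi_{d,N}^2\,d\log d\qquad\text{if }N\ge2d\text{ and }\xi_{d,N}<1/2.
\end{equation}

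\section{An overview of the problem in terms of Gram matrices}\label{sec:overview}

\subsection{The normalized energy}
For $X\in\Sc(d,N)$ write
\[
X^*X=I+A,\qquad A=(a_{ij}),\qquad u_{ij}:=|a_{ij}|^2.
\]
For a matrix, $\|\cdot\|_p$ always denotes the entrywise $\ell_p$ norm. The standard basis vectors are denoted by $e_i$. Set
\[
\sigma:=1+\frac s2,\qquad \phi(u):=\int_0^u(1-t)^{-\sigma}\,dt,\qquad\psi(u):=\phi(u)-u.
\]
Then $G_s(x_i,x_j)=1+\frac s2\phi(u_{ij})$ for $s>0$, and $G_0(x_i,x_j)=\phi(u_{ij})$. So the optimal configurations are the minimizers of
\[
E(X):=\sum_{i\ne j}\phi(u_{ij})=\|A\|_2^2+\sum_{i\ne j}\psi(u_{ij}).
\]
They have finite energy, and hence $0<\xi(X)<1$. The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:kernel}
Let $s\ge0$ and $0\le u<1$.
\begin{enumerate}
\item[(a)] $\psi(u)\ge\frac12\sigma u^2$ and $\sigma u\le\psi'(u)\le\sigma u\phi'(u)$.
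\item[(b)] If $\sigma u\le1/3$, then $\psi(u)\le\frac12\sigma u^2+\frac12\sigma^2u^3$.
\item[(c)] If $u\le1/2$, then $\psi(u)\le\sigma u^2e^{2\sigma u}$ and $u\psi'(u)\le2(2+\sigma u)\psi(u)$.
\end{enumerate}
\end{lemma}

Let $P$ be the orthogonal projection onto a $k$-dimensional subspace of $\ker X$, so that $AP=PA=-P$. Put
\begin{equation}\label{equ:BKT}
B:=\frac NdP,\qquad K:=bI-A,\qquad T:=B-K.
\end{equation}
We have $\operatorname{Tr}(BK)=\|B\|_2^2=Nb(1+b)$ and $\|K\|_2^2=Nb^2+\|A\|_2^2$. Therefore
\begin{equation}\label{equ:fp}
\|A\|_2^2=Nb+\|T\|_2^2.
\end{equation}

The following informal picture guides the proof of the lower bound. When $\sigma b^2$ is small, \eqref{equ:fp} forces $T$ to be small. Then $a_{ij}\approx-b\,y_i^*y_j$ for some nearly unit vectors $y_i\in\Hb^k$. The quartic term of $E$ pushes the $y_i$ toward equality in Theorem \ref{thm:design}. At the next order, a suitable nonzero $T$ lowers the energy by about $\sigma^2\|A\|_6^6$, while the sextic term of $E$ costs at most half as much. So a large sixth moment is rewarded, although the kernel is repulsive. This favors repetitions among the $y_i$, and a repeated pair has $|a_{ij}|\approx k/d$, far above the optimal order $\sqrt k/d$.

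\subsection{From repeated bases to frames}
Let $\Gamma$ be a positive semidefinite matrix of order $N'\le N$ with unit diagonal and nullity at least $k$. Then $\Gamma\oplus I_{N-N'}$ has rank at most $d$, so it is the Gram matrix of a member of $\Sc(d,N)$. The added block contributes nothing to $E$ or to the coherence.

\begin{lemma}\label{lem:construct}
Let $k\ge4$ be a power of $4$, let $m_1,\dots,m_\ell\ge2$ be integers with sum $q$, and let $\eta>0$. Put
\[
\beta:=\frac1{q-1},\qquad p_\alpha:=(m_\alpha-1)\beta,\qquad\delta_\alpha:=\eta\,\frac{1-p_\alpha}{p_\alpha},
\]
and suppose that every $\delta_\alpha\le1$. There is a positive semidefinite matrix $\Gamma$ of order $qk$, with unit diagonal and nullity at least $k$, whose rows fall into $\ell$ types. There are $km_\alpha$ rows of type $\alpha$. Off the diagonal, such a row has
\[
\frac{p_\alpha}{\beta}\ \text{ entries of modulus }\beta(1-\delta_\alpha),\qquad
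\frac{k(1-p_\alpha)}{\beta}\ \text{ entries of modulus }\frac{\beta(1+\eta)}{\sqrt k},
\]
and its other entries vanish.
\end{lemma}

\begin{proof}
Take the bases of Theorem \ref{thm:mub}. Let $Y=\{y_i\}$ list each vector of the $\alpha$th basis $m_\alpha$ times, and call the indices of the copies of one vector a \emph{cluster} of type $\alpha$. Since $YY^*=qI_k$, the matrix $\Pi:=Y^*Y/q$ is an orthogonal projection of rank $k$. Let $Q$ be the orthogonal projection onto the vectors that are constant on clusters. Then $Q\Pi=\Pi$.

Let $\Theta$ be the diagonal matrix equal to $1+\beta(1-\delta_\alpha)$ on clusters of type $\alpha$. It commutes with $Q$, so
\[
\Gamma:=(1+\beta)(1+\eta)(Q-\Pi)+\Theta(I-Q)
\]
is positive semidefinite. Also $\Gamma\Pi=0$.

If $i,j$ lie in different clusters, then $\Gamma_{ij}=-\beta(1+\eta)y_i^*y_j$. For $i$ of type $\alpha$, this is nonzero for $k(q-m_\alpha)=k(1-p_\alpha)/\beta$ indices $j$. Next,
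\[
(1+\beta)(1+\eta)(1-m_\alpha/q)=(1+\eta)(1-p_\alpha)=1-p_\alpha(1-\delta_\alpha).
\]
So for $i,j$ in the same cluster, possibly equal,
\[
\Gamma_{ij}=\Theta_{ij}-\frac{(p_\alpha+\beta)(1-\delta_\alpha)}{m_\alpha}=\Theta_{ij}-\beta(1-\delta_\alpha).\qedhere
\]
\end{proof}

The extreme case $\delta_\alpha=1$ is a form of the construction of Bukh and Cox.

\begin{corollary}[cf.\ \cite{BC20}]\label{cor:BC}
If $k\ge4$ is a power of $4$ and $d\ge4k^2$, then $\xi_{d,d+k}\le2\sqrt k/d$.
\end{corollary}

\begin{proof}
Take every $m_\alpha$ equal to $m:=\lfloor N/(k\ell)\rfloor\ge2$, and choose $\eta$ so that $\delta_\alpha=1$. The coherence is then $\sqrt k/(km(\ell-1))$, and $km(\ell-1)\ge\frac23km\ell\ge\frac23(d-k^2)\ge d/2$.
\end{proof}

\section{Optimal configurations of large coherence}\label{sec:lower}

In this section we set
\[
\varepsilon:=\sigma b^2,\qquad\theta:=\max\left\{\frac1k,\frac{k^2}d,\varepsilon\right\},\qquad
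E_0:=Nb+\frac\sigma2(\gamma_kN^2-N)b^4.
\]
We first construct a configuration whose energy is below $E_0$ by a multiple of $\varepsilon^2$. We then show that no configuration of small coherence goes as far below $E_0$.

\begin{lemma}\label{lem:competitor}
Let $k$ be a power of $4$, and suppose that $\sigma\ge d/2$ or that $k\ell$ divides $N$. If $\theta$ is smaller than an absolute constant, then
\[
\min_{X\in\Sc(d,N)}E(X)\le E_0-\left(\frac12-C\theta\right)\frac k\ell\,\varepsilon^2.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:construct} with $q=\lfloor N/k\rfloor$, with $|m_\alpha-q/\ell|<1$ for all $\alpha$, and with $\eta=\varepsilon/\ell$. Put $N'=qk$. Since $\beta=k/(N'-k)$,
\begin{equation}\label{equ:beta}
b\le\beta\le\frac b{1-b},\qquad N'\beta=k(1+\beta),\qquad Nb=k(1+b).
\end{equation}
The quantities $b$, $1/\ell$ and $\ell/q$ are all $O(\theta)$. Hence
\[
p_\alpha=\frac{1+O(\theta)}\ell,\qquad\delta_\alpha=(1+O(\theta))\varepsilon,\qquad\sigma\beta^2=(1+O(\theta))\varepsilon.
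\]
In particular, Lemmas \ref{lem:construct} and \ref{lem:kernel}(b) apply when $\theta$ is small.

Fix a row of type $\alpha$ and drop the subscript. Let $S_r$ be the sum of the $r$th powers of the moduli of its off-diagonal entries. Using $(1-p)\eta=p\delta$, we find
\begin{align*}
S_2&=\beta\big[p(1-\delta)^2+(1-p)(1+\eta)^2\big]=\beta+\frac{\beta p\delta^2}{1-p},\\
S_4&=\beta^3\Big[p(1-\delta)^4+\frac{(1-p)(1+\eta)^4}{k}\Big]=\beta^3\Big[p+\frac{1-p}k\Big]-(4+O(\theta))\beta^3p\delta,\\
S_6&=\beta^5\Big[p(1-\delta)^6+\frac{(1-p)(1+\eta)^6}{k^2}\Big]=(1+O(\theta))\beta^5p.
\end{align*}
By Lemma \ref{lem:kernel}(b), the row contributes to $E$ at most
\[
S_2+\frac\sigma2S_4+\frac{\sigma^2}2S_6
=\beta+\frac\sigma2\beta^3\Big[p+\frac{1-p}k\Big]+\Big(1-2+\frac12+O(\theta)\Big)\frac{\beta\varepsilon^2}{\ell}.
\]
Summing over the $N'$ rows gives
\begin{equation}\label{equ:comp}
E\le N'\beta+\frac\sigma2\beta^4Z-\left(\frac12-C\theta\right)\frac k\ell\,\varepsilon^2,
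\end{equation}
where, by \eqref{equ:gamma},
\[
Z=\sum_\alpha km_\alpha\Big(m_\alpha-1+\frac{q-m_\alpha}k\Big)=\gamma_kN'^2-N'+(k-1)\sum_\alpha\Big(m_\alpha-\frac q\ell\Big)^2.
\]

If $k\ell$ divides $N$, then $N'=N$, $\beta=b$ and $m_\alpha=q/\ell$. The first two terms on the right of \eqref{equ:comp} then add up to $E_0$.

In general, \eqref{equ:beta} gives $N'\beta-Nb=O(kb^2)$, $N'\beta^4\ge Nb^4$ and $\gamma_kN^2(\beta^4-b^4)=O(b^3)$. So those two terms exceed $E_0$ by at most
\[
C(kb^2+\sigma b^3+\sigma k^2b^4)=C\varepsilon^2\left(\frac{d^2}{\sigma^2k}+\frac d{\sigma k}+\frac{k^2}\sigma\right).
\]
This is $O(\theta\varepsilon^2)$ when $\sigma\ge d/2$. Since $k/\ell\ge4/5$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $N\le2d$, and let $\varepsilon$ be smaller than an absolute constant. Every $X\in\Sc(d,N)$ with $\xi(X)\le b$ satisfies
\[
E(X)\ge E_0-(1+C\varepsilon)\,\sigma^2\big(Nb^6+\|A\|_6^6\big).
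\]
\end{lemma}

\begin{proof}
We use the matrices \eqref{equ:BKT}. The matrix $B$ is the Gram matrix of $N$ vectors in $\Hb^k$, and its trace is $Nb$. Its large diagonal entries need separate treatment. Put
\[
L:=192,\qquad J:=\{i:B_{ii}\le Lb\},\qquad t:=\sum_{i\notin J}B_{ii}.
\]
The inequality $x^2\ge2x_0x-x_0^2$, used with $x_0=b$ and then with $x_0=Nb^2$, gives
\[
\sum_{i\in J}B_{ii}^2\ge Nb^2-2bt,\qquad\Big(\sum_{i\in J}B_{ii}^2\Big)^2\ge N^2b^4-4Nb^3t.
\]
Since $\gamma_kb^2\le3/d^2$ and $N\le 2d$, Theorem \ref{thm:design} yields
\begin{equation}\label{equ:light}
\sum_{i,j\in J}|B_{ij}|^4\ge\gamma_kN^2b^4-\frac{24bt}d.
\end{equation}

The remaining rows make up for the last term. Indeed, $\|Ae_i\|^2\ge\|PAe_i\|^2=P_{ii}\ge B_{ii}/2$. So for $i\notin J$,
\begin{equation}\label{equ:heavy}
\sum_j|K_{ij}|^4\ge\frac{\|Ae_i\|^4}N\ge\frac{B_{ii}^2}{8d}\ge\frac{24bB_{ii}}d.
\end{equation}
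For $i,j\in J$, both $|B_{ij}|$ and $|K_{ij}|$ lie in $[0,Lb]$, and they differ by at most $|T_{ij}|$. By Taylor's formula,
\[
|B_{ij}|^4\le|K_{ij}|^4+4|K_{ij}|^3|T_{ij}|+6L^2b^2|T_{ij}|^2.
\]
Combining this with \eqref{equ:light}, \eqref{equ:heavy} and the Cauchy--Schwarz inequality, we get
\[
\gamma_kN^2b^4\le\|K\|_4^4+4\|K\|_6^3\|T\|_2+6L^2b^2\|T\|_2^2.
\]
Now $\|K\|_p^p=Nb^p+\|A\|_p^p$. So Lemma \ref{lem:kernel}(a) and \eqref{equ:fp} give
\begin{align}
E(X)&\ge Nb+\|T\|_2^2+\frac\sigma2\|A\|_4^4\label{equ:quartic}\\
&\ge E_0+(1-3L^2\varepsilon)\|T\|_2^2-2\sigma\|K\|_6^3\|T\|_2
\ge E_0-\frac{\sigma^2\|K\|_6^6}{1-3L^2\varepsilon},\notag
\end{align}
as required.
\end{proof}

\begin{theorem}[Large coherence]\label{thm:lower}
There is an absolute constant $\theta_0\in(0,1/4]$ with the following property. Let $s\ge0$, let $k$ be a power of $4$, and suppose that
\[
\max\left\{\frac1k,\ \frac{k^2}d,\ \Big(1+\frac s2\Big)\frac{k^2}{d^2}\right\}\le\theta_0.
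\]
Suppose also that $s\ge d-2$ or that $k\ell$ divides $d+k$. Then every optimal configuration $X\in\Sc(d,d+k)$ satisfies
\[
\xi(X)>\frac k{3d}\ge\frac{\sqrt k}6\,\xi_{d,d+k}.
\]
\end{theorem}

\begin{proof}
The second inequality is Corollary \ref{cor:BC}. Suppose that $X$ is optimal and $\xi(X)\le b/3$. Lemma \ref{lem:competitor} gives $E(X)\le E_0$, so $\|A\|_4^4\le\gamma_kN^2b^4$ by \eqref{equ:quartic}. Using \eqref{equ:gamma}, we obtain
\[
\sigma^2\|A\|_6^6\le\frac{\sigma^2b^2}9\gamma_kN^2b^4=\frac{\varepsilon^2}9\gamma_kk^2(1+b)^2\le\left(\frac29+C\theta\right)\frac k\ell\,\varepsilon^2.
\]
Also $\sigma^2Nb^6=Nb^2\varepsilon^2\le2\theta\varepsilon^2$. Hence Lemma \ref{lem:lower} gives
\[
E(X)\ge E_0-\left(\frac29+C\theta\right)\frac k\ell\,\varepsilon^2.
\]
This contradicts Lemma \ref{lem:competitor} if $\theta_0$ is small enough.
\end{proof}

\begin{corollary}\label{cor:lower}
The following hold over both fields.
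\begin{enumerate}
\item[(i)] For all $d\ge2$ and $s\ge d-1$ there is an $N>d$ such that every optimal configuration $X\in\Sc(d,N)$ satisfies $\xi(X)\ge c\big(1+(d^2/s)^{1/4}\big)\xi_{d,N}$.
\item[(ii)] For infinitely many $d$ there is an $N>d$ such that, for all $0\le s\le d$, every optimal configuration $X\in\Sc(d,N)$ satisfies $\xi(X)\ge c\,d^{1/4}\xi_{d,N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $d/2\le\sigma\le3s/2$. Put $k_0:=d\sqrt{\theta_0/(2\sigma)}$. If $k_0<4/\theta_0$, then $d^2/s$ is bounded and any $N$ will do. Otherwise let $k$ be the power of $4$ in $(k_0/4,k_0]$. Then $1/k\le\theta_0$, $\varepsilon\le\theta_0/2$ and $k^2/d=\varepsilon d/\sigma\le\theta_0$. So Theorem \ref{thm:lower} applies, and $k\ge c\,d/\sqrt s$.

(ii) Put $m:=\lceil2/\theta_0\rceil$. For each power of $4$ with $k\ge1/\theta_0$, take $N=mk\ell$ and $d=N-k$. Then $mk^2/2\le d\le2mk^2$. For $s\le d$ we have $\sigma\le d$, and so $\varepsilon\le k^2/d\le\theta_0$. Theorem \ref{thm:lower} applies again, and $k\ge c\sqrt d$.
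\end{proof}

\section{The matching upper bound}\label{sec:upper}

A bound on the total energy says little about a single inner product, so we also use the first and second variations. For an optimal configuration $X$ and $i\ne j$, put $w_{ij}:=\phi'(u_{ij})=(1-u_{ij})^{-\sigma}$. Define
\[
\lambda_i:=\sum_{j\ne i}w_{ij}u_{ij},\qquad\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_N).
\]
Let $\Omega$ be the Hermitian matrix with $\Omega_{ii}=\lambda_i$ and $\Omega_{ij}=-w_{ij}a_{ij}$ for $i\ne j$.

In the next proof we average the second variation over the tangential parts of one random vector. This device is familiar from synchronization problems; see, e.g., \cite{MB24}.

\begin{lemma}\label{lem:variation}
For an optimal configuration, $\Omega=A\Omega A$. If $d\ge3$, then also
\begin{equation}\label{equ:stable}
(d-3)\,v^*\Omega v\le N\|v\|^2+5\sigma\,v^*\Lambda v\qquad\text{for all }v\in\Hb^N.
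\end{equation}
\end{lemma}

\begin{proof}
Take vectors $h_i\perp x_i$ and replace $x_i$ by $(x_i+th_i)/\|x_i+th_i\|$, with $t$ real. Write $\dot a_{ij}:=h_i^*x_j+x_i^*h_j$. Up to second order in $t$, the number $u_{ij}$ becomes
\[
u_{ij}+2t\re(\overline{a_{ij}}\dot a_{ij})+t^2\Big[|\dot a_{ij}|^2+2\re(\overline{a_{ij}}h_i^*h_j)-u_{ij}\big(\|h_i\|^2+\|h_j\|^2\big)\Big].
\]
The first variation of $E$ vanishes, so $\sum_{j\ne i}w_{ij}a_{ji}x_j$ is a multiple of $x_i$. Multiplying by $x_i^*$ shows that the multiple is $\lambda_i$. Thus $X\Omega=0$. It follows that $A\Omega=\Omega A=-\Omega$, and so $\Omega=A\Omega A$.

The second variation is nonnegative, and $\phi''(u)=\sigma\phi'(u)/(1-u)$. Hence
\begin{equation}\label{equ:second}
2\sum_{i,j}\Omega_{ji}\,h_i^*h_j\le\sum_{i\ne j}w_{ij}\frac{1+2\sigma u_{ij}}{1-u_{ij}}|\dot a_{ij}|^2.
\end{equation}
Let $h$ be a standard Gaussian vector in $\Hb^d$, with $\Eb hh^*=I_d$, and take $h_i=\overline{v_i}(I_d-x_ix_i^*)h$. Put $\chi=1$ for $\Hb=\R$ and $\chi=0$ for $\Hb=\C$. Then
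\[
\Eb\,h_i^*h_j=v_i\overline{v_j}\,\big(d-2+|x_i^*x_j|^2\big)
\]
for all $i,j$. For $i\ne j$ we have
\[
\Eb|\dot a_{ij}|^2=(1-u_{ij})D_{ij},\qquad D_{ij}:=|v_i|^2+|v_j|^2-2\chi a_{ij}v_iv_j.
\]

The Hermitian matrix with entries $\Omega_{ij}|x_i^*x_j|^2$ has nonnegative diagonal and is diagonally dominant, so it is positive semidefinite. The left side of \eqref{equ:second} therefore has mean at least $2(d-2)v^*\Omega v$.

The right side has mean $\sum_{i\ne j}w_{ij}(1+2\sigma u_{ij})D_{ij}$. Lemma \ref{lem:kernel}(a) gives $\sum_{j\ne i}w_{ij}\le N+\sigma\lambda_i$, so
\[
\sum_{i\ne j}w_{ij}D_{ij}\le2N\|v\|^2+2\sigma v^*\Lambda v+2\chi\,v^*(\Omega-\Lambda)v.
\]
Since $D_{ij}\le2(|v_i|^2+|v_j|^2)$, we also have $\sum_{i\ne j}w_{ij}u_{ij}D_{ij}\le4v^*\Lambda v$. Altogether,
\[
(d-2-\chi)\,v^*\Omega v\le N\|v\|^2+5\sigma v^*\Lambda v.
\]
The right side is nonnegative, so \eqref{equ:stable} follows.
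\end{proof}

\begin{lemma}\label{lem:crude}
If $s>0$, the coherence $\xi$ of an optimal configuration satisfies
\[
\xi^2\le\xi_{d,N}^2+\frac2s\log(2N^2\xi^2).
\]
\end{lemma}

\begin{proof}
Evaluate $\Omega=A\Omega A$ at a pair that attains the coherence. This gives
\[
\xi(1-\xi^2)^{-\sigma}\le\xi^2\|\Omega\|_1\le2\xi^3\sum_{i\ne j}w_{ij}\le\frac{2\xi^3}{1-\xi^2}\sum_{i\ne j}G_s(x_i,x_j).
\]
By comparison with a Grassmannian frame, the last sum is at most $N^2(1-\xi_{d,N}^2)^{-s/2}$. Thus
\[
\xi^2-\xi_{d,N}^2\le\log\frac{1-\xi_{d,N}^2}{1-\xi^2}\le\frac2s\log(2N^2\xi^2).\qedhere
\]
\end{proof}

We also need an energy bound that holds for arbitrary small $k$. It comes from a random construction given in the Appendix.

\begin{lemma}\label{lem:random}
If $\sigma\ge d/2$ and $k\le d^2/(32\sigma)$, then $\min_{X\in\Sc(d,N)}E(X)\le Nb+C\sigma b^2$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
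Let $N>d\ge2$ and $s\ge d-1$. Every optimal configuration $X\in\Sc(d,N)$ satisfies
\[
\xi(X)\le C\left(1+(d^2/s)^{1/4}\right)\xi_{d,N}.
\]
\end{theorem}

\begin{proof}
Write
\[
\xi:=\xi(X),\qquad\rho:=\xi/\xi_{d,N},\qquad M:=d^2/\sigma,\qquad z:=\sigma\xi^2.
\]
We have $s/2\le\sigma\le3s/2$ and $M\le2d\le4\sigma$. It suffices to prove $\rho^2\le C(1+\sqrt M)$. We may assume $\rho^2>2$, and then Lemma \ref{lem:crude} gives
\begin{equation}\label{equ:crude}
\xi^2\le\frac4s\log(2N^2\xi^2).
\end{equation}

\emph{Step 1: reduction to small $k$.}
Suppose $N>2d$. If $\xi_{d,N}\ge1/2$, then $\rho\le2$. Otherwise \eqref{equ:crude} and \eqref{equ:alon} give $\rho^2\le C(d\log d)/s\le Cd/\sqrt s$, as required.

Now let $N\le2d$. Then \eqref{equ:crude} implies $z\le6\log(8Mz)$. From this and \eqref{equ:welch},
\begin{equation}\label{equ:z}
z\le C\log(2+M),\qquad\rho^2\le\frac{2d^2\xi^2}k=\frac{2Mz}k.
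\end{equation}
This finishes the proof if $M$ is bounded, or if $M\ge2$ and $k\ge\sqrt M\log M$. So we assume
\[
M\ge M_0,\qquad k\le\sqrt M\log M,
\]
where $M_0$ is a large absolute constant. The constants $C$ in Steps 2 and 3 do not depend on $M_0$. For $M_0$ large we have $d\ge M/2\ge6$, $k\le M/32$ and $\xi^2\le4z/M\le1/2$.

\emph{Step 2: every row of $A$ has squared norm $O(b)$.}
Define
\[
r_i:=\sum_ju_{ij},\qquad g_i:=\sum_ju_{ij}^2,\qquad f_i:=\lambda_i-r_i=\sum_ju_{ij}\psi'(u_{ij}),\qquad f:=\max_if_i.
\]
Then $r_i^2\le Ng_i$, and $\sigma g_i\le f_i$ by Lemma \ref{lem:kernel}(a). Lemma \ref{lem:random} and \eqref{equ:fp} give $\sum_{i\ne j}\psi(u_{ij})\le C\sigma b^2=Ck^2/M$. By Lemma \ref{lem:kernel}(a),(c) and \eqref{equ:z},
\[
\sum_ig_i\le Cb^2,\qquad\sum_if_i\le C(2+z)\frac{k^2}M\le C\log^3M.
\]
Consequently the vector $\lambda=(\lambda_i)$ satisfies
\begin{equation}\label{equ:lambda}
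\|\lambda\|^2\le2N\sum_ig_i+2f\sum_if_i\le C\frac{k^2}d+Cf\log^3M.
\end{equation}

Apply \eqref{equ:stable} to $v=Ae_i$. For this vector, $v^*\Omega v=\lambda_i$ because $A\Omega A=\Omega$. Also $\|v\|^2=r_i$ and $v^*\Lambda v\le\|\lambda\|\sqrt{g_i}$. Subtracting $(d-3)r_i$ from both sides leaves
\[
(d-3)f_i\le(k+3)r_i+5\sigma\|\lambda\|\sqrt{g_i}\le\big(4k\sqrt N+5\sigma\|\lambda\|\big)\sqrt{f_i/\sigma}.
\]
By \eqref{equ:lambda} and $M\le4\sigma$, it follows that
\[
f\le C\left(\frac{k^2}{\sigma d}+\frac{\|\lambda\|^2}M\right)\le C\frac{k^2}{Md}+C\frac{\log^3M}M\,f.
\]
For $M_0$ large the last term is at most $f/2$. Thus $f\le Ck^2/(Md)$, and
\[
r:=\max_ir_i\le\sqrt{Nf/\sigma}\le Cb.
\]

\emph{Step 3: from rows to entries.}
Let $\omega>0$ be the largest eigenvalue of $\Omega$. Then $\lambda_i=(Ae_i)^*\Omega(Ae_i)\le\omega r$. Applying \eqref{equ:stable} to a corresponding unit eigenvector gives
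\[
(d-3)\omega\le N+5\sigma\omega r\le2d+C\omega\,\frac{dk}M.
\]
Hence $\omega\le3$ for $M_0$ large.

Choose $i\ne j$ with $|a_{ij}|=\xi$. For a suitable scalar $\zeta$ of modulus one, the vector $y=e_i+\zeta e_j$ satisfies $y^*\Omega y=\lambda_i+\lambda_j+2|\Omega_{ij}|$. Therefore
\[
\xi e^z\le\xi(1-\xi^2)^{-\sigma}=|\Omega_{ij}|\le\frac12(Ay)^*\Omega(Ay)\le2\omega r\le Cb.
\]
Finally, $d\xi=\sqrt{Mz}$, so \eqref{equ:z} gives
\[
\rho^2\le2d\xi\cdot\frac\xi b\le C\sqrt{Mz}\,e^{-z}\le C\sqrt M.\qedhere
\]
\end{proof}

Corollary \ref{cor:lower}(i) and Theorem \ref{thm:upper} together prove \eqref{equ:main}.

\begin{remark}
Step 1 shows that $\xi(X)\le C\big(1+\sqrt{(d\log d)/s}\,\big)\xi_{d,N}$ when $N>2d$ and $s\ge d-1$. For these exponents, the polynomial loss occurs only at low redundancy.
\end{remark}

\section{Comparison with tight frames}\label{sec:tight}

Since the aim in \cite{CHS20} is a tight frame, it is natural to ask how much of the loss in \eqref{equ:main} is forced by tightness alone. Let $\tau_{d,N}$ be the least coherence of a unit norm tight frame in $\Sc(d,N)$. The Gram matrix of such a frame is $N/d$ times an orthogonal projection. Passing to the complementary projection gives the Naimark relation
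\begin{equation}\label{equ:naimark}
\tau_{d,N}=\frac kd\,\tau_{k,N};
\end{equation}
see \cite{HC17}. We combine it with Corollary \ref{cor:BC} and with the standard estimate for random harmonic frames (cf.\ \cite{BCM12}).

\begin{theorem}[Cost of tightness]\label{thm:tight}
For every $d\ge2$,
\[
c\sqrt{\log d}\le\sup_{N>d}\frac{\tau_{d,N}}{\xi_{d,N}}\le C\sqrt{\log d}.
\]
\end{theorem}

\begin{proof}
For the lower bound we may assume $d\ge9^4$. Let $k$ be the largest power of $4$ with $9^k\le d$, and let $N=d+k$. By comparing volumes of balls, among $N>3^{2k}$ unit vectors in $\Hb^k$ there are two at distance less than $1$. Thus $\tau_{k,N}\ge1/2$. Now \eqref{equ:naimark} and Corollary \ref{cor:BC} give $\tau_{d,N}/\xi_{d,N}\ge\sqrt k/4\ge c\sqrt{\log d}$.

For the upper bound we first check that
\begin{equation}\label{equ:harmonic}
\tau_{n,N}\le C\sqrt{(\log N)/n}\qquad(1\le n<N).
\end{equation}
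Let $J$ be a uniformly random set of $\lfloor n/2\rfloor$ integers from $[1,N/2)$. Let $F=J\cup(-J)$, with $0$ adjoined if $n$ is odd. The $N\times N$ circulant matrix generated by
\[
g(t):=\frac1n\sum_{j\in F}e^{2\pi\mathrm{i}jt/N}
\]
is real, has unit diagonal, and is $N/n$ times an orthogonal projection of rank $n$. So it is the Gram matrix of a unit norm tight frame.

For $0<t<N$, the numbers $2\cos(2\pi jt/N)$ with $1\le j<N/2$ have their sum in $[-2,0]$. Hence $|\Eb\,ng(t)|\le2$. Hoeffding's inequality for sampling without replacement \cite{H63} gives
\[
\Pr\big(|ng(t)|\ge2+x\big)\le2e^{-x^2/(4n)}\qquad(x>0).
\]
Taking $x=4\sqrt{n\log N}$ and a union bound over $t$ proves \eqref{equ:harmonic}.

If $N\le2d$, apply \eqref{equ:harmonic} with $n=k$, and use \eqref{equ:naimark} and \eqref{equ:welch}. If $N>2d$ and $\xi_{d,N}<1/2$, apply it with $n=d$, and use \eqref{equ:alon}. In the remaining case the ratio is at most $2$.
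\end{proof}

\appendix
\section{}

\subsection{Estimates for the kernel}
We prove Lemma \ref{lem:kernel}. The binomial series gives
\[
\psi(u)=\sum_{j\ge1}\frac{\sigma(\sigma+1)\cdots(\sigma+j-1)}{j!}\cdot\frac{u^{j+1}}{j+1}.
\]
Its first term gives the two lower bounds in (a). The upper bound in (a) is Bernoulli's inequality $1-(1-u)^\sigma\le\sigma u$, multiplied by $\phi'(u)$.

Since $\sigma\ge1$, the first fraction in the series is at most $\sigma^j$. For $\sigma u\le1/3$, the terms with $j\ge2$ therefore sum to at most $\sigma^2u^3/(3(1-\sigma u))\le\sigma^2u^3/2$. This proves (b).

For $u\le1/2$ we have $\psi'(u)\le e^{2\sigma u}-1\le2\sigma ue^{2\sigma u}$, and integration gives the first part of (c). For the second, the identity $(1-u)\phi'(u)=1+(\sigma-1)\phi(u)$ and part (a) yield
\[
(1-u)\,u\psi'(u)=\sigma u^2+(\sigma-1)u\psi(u)\le(2+\sigma u)\psi(u).
\]

\subsection{Expected energy of a random configuration}
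We prove Lemma \ref{lem:random}. Its hypotheses imply $b\le1/16$. Put $q=\lfloor N/k\rfloor$, $N'=qk$ and $\beta=1/(q-1)$. Then \eqref{equ:beta} holds, so $\beta\le2b$ and $2\sigma\beta^2\le k/4$.

Let $Y$ consist of $q$ independent Haar distributed orthonormal bases of $\Hb^k$. The matrix $(1+\beta)I-\beta Y^*Y$ is positive semidefinite, with unit diagonal and nullity $k$. As in Section \ref{sec:overview}, it gives a configuration $X\in\Sc(d,N)$. By \eqref{equ:beta} and $k\le2\sigma$,
\[
\|A\|_2^2=N'\beta\le Nb+2kb^2\le Nb+4\sigma b^2.
\]

Pairs from the same basis have $u_{ij}=0$. For pairs from different bases, $u_{ij}=\beta^2t$, where $t=|\langle y,y'\rangle|^2$ for independent uniform unit vectors $y,y'\in\Hb^k$. Over either field, $\Eb\,t^j\le j!\,(2/k)^j$. Hence
\[
\Eb\big[t^2e^{kt/4}\big]\le\frac4{k^2}\sum_{j\ge0}(j+1)(j+2)2^{-j}=\frac{64}{k^2}.
\]
By Lemma \ref{lem:kernel}(c),
\[
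\Eb\sum_{i\ne j}\psi(u_{ij})\le\frac{64N^2\sigma\beta^4}{k^2}\le C\sigma b^2.
\]
So some outcome satisfies $E(X)\le Nb+C\sigma b^2$.

\end{document}
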